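# A Short Convergence Proof for the Enumerative Method for the Second-Order Cone Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iusem, Júdice, Sessa and Sherali proved the convergence of an enumerative method for the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP). They assume that the leading matrix is positive definite and that the constant matrix maps no nonzero vector of the cone into the cone. We give a simpler proof under the same assumptions, after correcting two misprints in the formulation. The residual at a node is at most a constant times the decrease in the total edge length of its box, so the residuals along any branch are summable. The existence of a positive eigenvalue, which the theorem also requires, is obtained in a few lines from one variational inequality.

**Key words:** *eigenvalue problems, complementarity problems, second-order cone, global optimization, reformulation-linearization technique*

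**Mathematics Subject Classification:** *90C33, 90C26, 90C30*

## 1 Introduction

Given $A,B,C\in\mathbb R^{n\times n}$, write $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* (SOCQEiCP) asks for $\lambda\in\mathbb R$ and $x\neq0$ satisfying

$$w=Q(\lambda)x,\qquad x\in K,\quad w\in K^*,\qquad x^\top w=0. \tag{1.1}$$

Here $K=K_1\times\dots\times K_r\subseteq\mathbb R^n$ is a product of second-order cones

$$K_i=\{x^i=(x^i_0,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\ \|\bar x^i\|\le x^i_0\},$$

and it coincides with its dual cone $K^*$. Define $e\in\mathbb R^n$ by $e^\top x=\sum_i x_0^i$. For $x,y\in K$ and all $i,j$, the definition of $K_i$ and the Cauchy–Schwarz inequality give

$$|x^i_j|\le x_0^i\le e^\top x,\qquad 0\le (x^i)^\top y^i\le 2x^i_0y^i_0. \tag{1.2}$$

Linear and quadratic eigenvalue complementarity problems go back to Seeger [11, 12], and the linear problem over second-order cones to Adly and Rammal [1]. Solvability of (1.1) is studied in [3, 10]. Enumerative methods were developed for the nonnegative orthant in [6, 8] and for the linear problem over $K$ in [5].

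Iusem, Júdice, Sessa and Sherali [7] designed such a method for SOCQEiCP, using the Reformulation-Linearization Technique (RLT). Their main result [7, Theorem 5.1] is its convergence. The proof, the only one we know of, is modelled on [8] and is of the type used for RLT algorithms in [13]. It extracts a subsequence on which the points and their bounds converge, and identifies a variable that is branched on infinitely often. It then shows that the interval of this variable collapses and passes to the limit in the RLT constraints, with one case for $x$ and another for $\lambda$. To exclude termination without a solution, one also needs an eigenvalue bound quoted from [5] and an existence theorem quoted from [3], which goes through a problem of dimension $2n$.

In this paper, the limiting argument is replaced by one telescoping inequality, (4.1). It needs no subsequences of boxes, no limiting constraints and no case distinction. We also prove existence directly, without the $2n$-dimensional problem, and verify all the bounds that the method uses. The only outside result needed is Brouwer's fixed point theorem in its variational form.

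The tools themselves are classical. Inequalities (3.5) are due to McCormick [9], and (3.6) is a crude form of their known error estimate [2]. Summing the decreases of a nonnegative quantity is the usual device for descent methods. A variational inequality was already used to prove solvability of the linear problem in [8].

Section 2 establishes the existence of a positive eigenvalue. Section 3 describes the nonlinear programs solved by the method. Section 4 contains the algorithm and the convergence theorem, and Section 5 concludes.

## 2 Existence of a Positive Eigenvalue

The two assumptions of [7] are in force throughout:

**(A1)** $x^\top Ax>0$ for all $x\ne0$.

**(A2)** If $x\in K$ and $Cx\in K$, then $x=0$.

We use the following form of Brouwer's theorem [4, Corollary 2.2.5]. *If $D\subset\mathbb R^m$ is nonempty, compact and convex, and $F:D\to\mathbb R^m$ is continuous, then some $\xi\in D$ satisfies $F(\xi)^\top(\xi'-\xi)\ge0$ for all $\xi'\in D$.* Indeed, any fixed point of the map sending $\xi$ to the projection of $\xi-F(\xi)$ onto $D$ has this property.

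The next statement is due to Brás, Fukushima, Iusem and Júdice [3]. We prove it by treating $\lambda$ as one more unknown of the variational inequality.

**Proposition 2.1.** *Under (A1) and (A2), SOCQEiCP has a solution with $\lambda>0$.*

*Proof.* The set $S=\{x\in K:e^\top x=1\}$ is nonempty, compact and convex, and it generates $K$. By (A1), there is $T>0$ with $x^\top Q(T)x>0$ for all $x\in S$. Apply the result above to

$$D=S\times[0,T],\qquad F(x,\lambda)=\big(Q(\lambda)x,\ x^\top Q(\lambda)x\big).$$

We obtain $(x,\lambda)\in D$ such that $w=Q(\lambda)x$ and $q=x^\top w$ satisfy

$$s^\top w\ge q\quad(s\in S),\qquad\qquad (t-\lambda)q\ge0\quad(0\le t\le T).$$

If $q<0$, the second inequality forces $\lambda=T$, contrary to the choice of $T$. Hence $q\ge0$, and the first inequality gives $w\in K^*=K$. Now (A2) excludes $\lambda=0$. Taking $t=0$ then yields $q=0$. □

## 3 A Nonlinear Programming Formulation with RLT Constraints

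This section restates the formulation of [7] in a notation that treats all its products alike.

### 3.1 Variables and residuals

The unknown is $\zeta=(x,y,v,w,\lambda,z)\in\mathbb R^{5n+1}$. The vectors $y$, $v$ and $z$ stand for $\lambda x$, $\lambda y$ and the componentwise product $x\circ w$. Let $Z$ be the closed convex set defined by

$$\begin{gathered}
w=Av+By+Cx,\qquad x,y,v,w\in K,\\
e^\top(x+y)=1,\qquad e^\top(y+v)=\lambda,\qquad \sum_{j=0}^{n_i-1}z^i_j=0\quad(1\le i\le r).
\end{gathered}\tag{3.1}$$

A *triple* $(a,b,p)$ is any of the following $3n$ triples of variables:

$$(x^i_j,\,w^i_j,\,z^i_j),\qquad(\lambda,\,x^i_j,\,y^i_j),\qquad(\lambda,\,y^i_j,\,v^i_j).$$

Let $\theta_1(\zeta)$ be the largest value of $|p-ab|$ over triples of the first kind, and $\theta_2(\zeta)$ the largest over the other two kinds. The *residual* is the continuous function $\theta=\max\{\theta_1,\theta_2\}$.

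### 3.2 Bounds for the variables

Let $m_i$ be the position of $x^i_0$ in $x$. For $t\ge0$, put

$$U_i(t)=\sum_{k=1}^n\big(t^2|A_{m_ik}|+t|B_{m_ik}|+|C_{m_ik}|\big),$$

which is nondecreasing in $t$. Define

$$\begin{aligned}
X&=\{x:\ x^i_0\ge0,\ |x^i_j|\le1\ \text{ for all } i,j\},\\
W(t)&=\{w:\ w^i_0\ge0,\ |w^i_j|\le U_i(t)\ \text{ for all } i,j\},\\
\Delta&=\{(x,y)\in X\times X:\ e^\top(x+y)=1\}.
\end{aligned}$$

The bounds for $\lambda$ are

$$u=\frac{\mu}{\min_{(x,y)\in\Delta}\,(y^\top Ay+x^\top x)},\qquad\text{where}\quad \mu=1+\sum_{j,k=1}^n\big(|B_{jk}|+|C_{jk}|\big), \tag{3.2}$$

$$l=\inf\{\lambda:\ \zeta\in Z,\ w\in W(u)\}. \tag{3.3}$$

The denominator in (3.2) is positive by (A1), and $l\ge0$ by (3.1).

### 3.3 The program associated with a node

A *node* is a box $R=[c,d]\times[\tilde l,\tilde u]$ contained in the *root* $R_0=X\times[l,u]$. It imposes the bounds

$$(x,\lambda)\in R,\qquad y\in X,\qquad w\in W(\tilde u). \tag{3.4}$$

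For each triple, these bounds specify intervals $[a_-,a_+]$ for $a$ and $[b_-,b_+]$ for $b$. The RLT constraints of the triple are

$$\begin{aligned}
-(a-a_-)(b-b_-)&\le p-ab\le(a-a_-)(b_+-b),\\
-(a_+-a)(b_+-b)&\le p-ab\le(a_+-a)(b-b_-).
\end{aligned}\tag{3.5}$$

They are linear, because $ab$ cancels. The program at node $R$ is

$$\begin{aligned}
\mathbf{NLP}(R):\quad\text{Minimize}\quad& f(\zeta)=\|y-\lambda x\|^2+\|v-\lambda y\|^2+\|z-x\circ w\|^2+(y^\top w)^2+(v^\top w)^2\\
\text{subject to}\quad&(3.1),\ (3.4),\ (3.5).
\end{aligned}$$

The variable $b$ is always a component of $x$, $y$ or $w$. So at every node $b_+-b_-$ is at most $M=2\max\{1,U_1(u),\dots,U_r(u)\}$. By (3.5), every feasible point of $\mathbf{NLP}(R)$ therefore satisfies

$$|p-ab|\le M\,(a_+-a_-)\qquad\text{for each triple.} \tag{3.6}$$

**Proposition 3.1.** *Assume (A1) and (A2).*

(i) *If $\zeta\in Z$ and $\theta(\zeta)=0$, then $(\lambda,x,w)$ solves SOCQEiCP, with $\lambda>0$ and $(1+\lambda)e^\top x=1$.*

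(ii) *There is a point of $R_0$ such that $\mathbf{NLP}(R)$ is feasible for every node $R$ containing it.*

*Proof.* (i) Substituting $y=\lambda x$, $v=\lambda^2x$ and $z=x\circ w$ into (3.1) gives (1.1) and $(1+\lambda)e^\top x=1$. In particular $x\ne0$. Also $\lambda=e^\top(y+v)\ge0$, and (A2) excludes $\lambda=0$.

(ii) Scale the solution of Proposition 2.1 so that $(1+\lambda)e^\top x=1$, and put $y=\lambda x$, $v=\lambda y$ and $z=x\circ w$. By (1.2), the numbers $(x^i)^\top w^i$ are nonnegative. Their sum is zero, so each vanishes. Hence $\zeta\in Z$, and $(x,y)\in\Delta$ by (1.2).

From $y^\top w=0$ we get

$$\lambda\,(y^\top Ay+x^\top x)=x^\top y-y^\top By-y^\top Cx\le\mu,$$

since $x,y\in X$ and $x^\top y\le2(e^\top x)(e^\top y)\le\frac12$. Thus $\lambda\le u$. As $w=Q(\lambda)x\in K$ and $x\in X$, we have $w\in W(t)$ for all $t\ge\lambda$. Taking $t=u$ gives $l\le\lambda$, so $(x,\lambda)\in R_0$.

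If a node $R$ contains $(x,\lambda)$, taking $t=\tilde u$ gives (3.4). Then (3.5) holds because $p=ab$ for each triple. □

**Remark 3.2.** $\mathbf{NLP}(R)$ is the program $\mathbf{NLP}_3$ of [7] at node $R$. There the condition $v_0^i\ge0$ is implied by (4.16i). Two misprints have been corrected.

- The last product in [7, (4.16d)] should be $d^i_jL^i_j$, as its derivation from [7, (4.13)] shows.
- The inner sum defining $\mu$ in [7, Theorem 4.1] should start at $j=1$, not at $j=i$. For example, take $n=2$, $r=1$ and $A=-C=I$, and let $B_{21}=-12$ be the only nonzero entry of $B$. The printed formula gives $u=6$. But in a solution with $\lambda>0$, the condition $w\in K$ forces $\lambda^2-1\ge6\lambda$, so $\lambda>6$.

## 4 Convergence of the Enumerative Method

In the notation above, Algorithm 1 of [7] reads as follows.

---

**Algorithm 1** Enumerative method, with tolerances $\epsilon_1,\epsilon_2\ge0$

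▷ **Step 0 (Initialization).** If $\mathbf{NLP}(R_0)$ is infeasible, stop and report that there is no solution. Otherwise compute a stationary point of it and set $P=\{R_0\}$.

▷ **Step 1 (Node selection).** If $P$ is empty, stop and report that there is no solution. Otherwise remove from $P$ a node $R$ whose stationary point $\zeta$ has the least value of $f$.

▷ **Step 2 (Branching).** If $\theta_1(\zeta)\le\epsilon_1$ and $\theta_2(\zeta)\le\epsilon_2$, stop and return $\lambda$ and $(1+\lambda)x$. Otherwise choose a triple with $|p-ab|=\theta(\zeta)$, preferring $a=\lambda$ in a tie, and divide $R$ into two closed boxes by cutting the edge $[a_-,a_+]$. Cut at the value of $a$ in $\zeta$ if its distance from each endpoint is at least $(a_+-a_-)/10$, and at the midpoint otherwise.

▷ **Step 3 (Update).** For each of the two boxes whose program is feasible, compute a stationary point and add the box to $P$. Go to Step 1.

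---

We can now prove [7, Theorem 5.1].

**Theorem 4.1.** *Assume (A1) and (A2), and let $\epsilon_1=\epsilon_2=0$. Then Algorithm 1 either stops after finitely many iterations with a solution of SOCQEiCP, or generates an infinite tree. In the second case, on every infinite branch, the $(\lambda,x,w)$-part of every accumulation point of the computed stationary points solves SOCQEiCP.*

*Proof.* By Proposition 3.1(ii), the algorithm does not stop in Step 0. A divided box is the union of its two parts, so whenever Step 1 begins, some node in $P$ contains the point given by that proposition. Hence the algorithm can stop only in Step 2, and it then returns a solution by Proposition 3.1(i). If it never stops, the tree is infinite.

Consider an infinite branch $R_0\supset R_1\supset\cdots$, with computed points $\zeta^0,\zeta^1,\dots$ Let $\sigma_k$ be the sum of the lengths of the $n+1$ intervals defining $R_k$, and let $\delta_k$ be the length of the one that is cut. Passing to either part shortens that interval by at least $\delta_k/10$. Applying (3.6) to the triple chosen in Step 2, we get

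$$\theta(\zeta^k)\ \le\ M\delta_k\ \le\ 10M\,(\sigma_k-\sigma_{k+1}). \tag{4.1}$$

Therefore $\sum_k\theta(\zeta^k)\le10M\sigma_0$, and so $\theta(\zeta^k)\to0$. Since $Z$ is closed and $\theta$ is continuous, Proposition 3.1(i) applies to every accumulation point of $(\zeta^k)$. □

The same inequality covers positive tolerances.

**Corollary 4.2.** *Assume (A1) and (A2), and let $\epsilon=\min\{\epsilon_1,\epsilon_2\}>0$. Then Algorithm 1 stops in Step 2 after finitely many iterations, and its tree has depth at most $10M(2n-r+u-l)/\epsilon$.*

*Proof.* As before, the algorithm can stop only in Step 2. Every divided node has residual greater than $\epsilon$. Summing (4.1) over the ancestors of a node of depth $m$ gives $m\epsilon\le10M\sigma_0$, where $\sigma_0=2n-r+u-l$. A binary tree of bounded depth is finite. □

**Remark 4.3.** The feasible set of $\mathbf{NLP}(R)$ is compact and convex. When it is nonempty, $f$ has a minimizer on it, which is a stationary point of $f$ over that set. The proofs use only the feasibility of the computed points. Both results thus remain valid for any choice of feasible points in Steps 0 and 3, and for any selection rule in Step 1.

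## 5 Conclusions

Under (A1) and (A2), the convergence of the enumerative method of [7] rests on two short arguments. A variational inequality in $(x,\lambda)$ provides a solution that the method never discards, and the telescoping inequality (4.1) drives the residual to zero along every infinite branch. The second argument also bounds the depth of the tree when the tolerances are positive.
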